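\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\step}{\rightarrowtail}
\newcommand{\simp}{\Longleftrightarrow}
\newcommand{\prop}{\Longrightarrow}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\usr}{\mathit{usr}}
\newcommand{\inst}{\mathit{inst}}
\newcommand{\super}{\mathit{super}}
\newcommand{\cl}{\mathit{cl}}

\title{On Termination, Unique Answers and CHR-based Type Inference\\ beyond Ground Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Type inference with type classes can be specified in Constraint Handling Rules (CHR), but the resulting programs often fail to terminate. Duck, Haemmerl\'e and Sulzmann showed that, for a range-restricted, ground-terminating and locally confluent program, a goal with one non-failed answer terminates under every order of rule application and has no other answer. We prove this for locally confluent programs without range restriction, assuming only that derivations from ground goals apply \emph{contested} rules finitely often. Purely built-in propagation rules are not contested, and neither are single-headed simplification rules that overlap no other simplification rule. For programs made of these two kinds of rules, local confluence alone suffices. We also show that the programs covered by this result are consistent, as are all ground confluent programs. For type classes, all three original hypotheses can be replaced by conditions on the declarations: non-overlap, consistency, and either coverage or weak coverage of full dependencies. Two further conditions admit superclasses, in which case answers are unique up to duplicate constraints.
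\end{abstract}

\noindent\textbf{Keywords:} Constraint Handling Rules, confluence, termination, type classes

\section{Introduction}

Constraint Handling Rules (CHR)~\cite{fruehwirth} is a language of rewrite rules over multisets of constraints. One of its uses is to specify type inference for type classes with functional dependencies~\cite{jones,jfp}. Declarations become rules, the program text becomes a goal, and the inferred type is read off a final state. This type should not depend on the order in which rules fire. For terminating programs, that follows from local confluence by Newman's Lemma~\cite{newman}.

Many useful declarations do not give terminating programs. A compiler can still run the solver up to some bound, as GHC does under its \texttt{UndecidableInstances} flag. Duck, Haemmerl\'e and Sulzmann~\cite{dhs} justify this practice as follows. Suppose the program is \emph{locally confluent}, \emph{range-restricted} (ground states rewrite to ground states) and \emph{ground-terminating}. If one derivation from a goal reaches a non-failed final state, then all derivations from that goal terminate, with the same answer.

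The last two hypotheses are restrictive. For example, consider
\begin{verbatim}
class F a b | a -> b
instance F Bool Bool
instance F Int [Int]
instance (F a c, F c b) => F [a] [b]
\end{verbatim}
The class and the last instance give the rules
\begin{gather*}
\mathtt F~a~b,\ \mathtt F~a~c \prop b=c \qquad\qquad
\mathtt F~[a]~y \prop y=[b]\\
\mathtt F~[a]~[b] \simp \mathtt F~a~c,\ \mathtt F~c~b
\end{gather*}
The variable $c$ in the third rule violates range restriction, and this very instance is cited in~\cite{dhs} as being out of reach. Ground termination fails too. The ground goal $\mathtt F~[[\mathtt{Int}]]~[\mathtt{Int}]$ produces a constraint $\mathtt F~[\mathtt{Int}]~c$, and
\[
\mathtt F~[\mathtt{Int}]~c \ \step^*\ (c=[c_1],\ \mathtt F~[\mathtt{Int}]~c_1)\ \step^*\ (c=[c_1],\ c_1=[c_2],\ \mathtt F~[\mathtt{Int}]~c_2)\ \step\ \cdots
\]
Other goals are harmless: $\mathtt F~[\mathtt{Bool}]~x$ has the answer $x=[\mathtt{Bool}]$. We would like to trust such an answer without first proving a termination theorem about other goals. Ground termination is undecidable, and it is false for any faithful type-level interpreter of a Turing-complete language.

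We show that a termination hypothesis is needed only for a restricted set of rules, which we call \emph{contested}. The example has none. Our contributions are:
\begin{itemize}
\item[-] Ground confluent programs are consistent, whether or not they are range-restricted (Section~\ref{sec:cons}). This extension was left open in~\cite{dhs}.
\item[-] For a locally confluent program whose contested rules fire only finitely often from ground goals, one non-failed answer implies universal termination and uniqueness of the answer (Section~\ref{sec:main}). This is our main result. It contains the main theorem of~\cite{dhs}, and it has no termination hypothesis at all when no rule is contested.
\item[-] For type classes, the same conclusion follows from three conditions on the declarations. With two more conditions it extends to superclasses, with answers compared up to duplicates (Section~\ref{sec:classes}). Superclasses were also left open in~\cite{dhs}.
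\end{itemize}
Section~\ref{sec:chr} fixes the semantics, and Section~\ref{sec:conc} discusses related work.

\section{Constraint Handling Rules}\label{sec:chr}

We use the semantics of~\cite{dhs}, presented in terms of unifiers. As in Haskell, variables are in lower case and $[a]$ is a list type. We assume that there is at least one constant.

A \emph{constraint} is an equation between terms or a \emph{user constraint} $C~t_1\ldots t_n$. We treat $\mathtt{False}$ as an unsolvable equation and $\mathtt{True}$ as the empty multiset. A \emph{state} $X$ is a finite multiset of constraints, and $\usr(X)$ is its user part. A \emph{solution} of $X$ is a substitution, not necessarily ground, that unifies its equations. A state without a solution is \emph{failed}. Most general unifiers (m.g.u.s) are taken to be idempotent, so $\sigma\mu=\sigma$ whenever $\sigma$ is a solution and $\mu$ is the m.g.u.

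States are compared relative to a finite set $V$ of global variables, as in~\cite{raiser}. We write $X\equiv_V Y$ if both states are failed, or if they have m.g.u.s $\mu,\nu$ and some renaming $\rho$ satisfies
\[
\rho\mu x=\nu x \quad(x\in V)\qquad\text{and}\qquad \rho\mu\,\usr(X)=\nu\,\usr(Y).
\]

A \emph{program} $P$ is a finite set of simplification rules $H\simp B$ and propagation rules $H\prop B$. The head $H$ is a non-empty multiset of user constraints, and the body $B$ is a multiset of constraints. Variables of $B$ that are not in $H$ are \emph{local}. A propagation rule is \emph{equational} (or purely built-in) if its body contains no user constraint.

Let $X$ be a non-failed state, and take a copy of a rule with fresh variables. The rule \emph{matches} $C\subseteq\usr(X)$ if there is a substitution $\theta$, mapping the head variables to terms over $\vars(X)$, such that every solution of $X$ unifies $\theta H$ with $C$. A \emph{step} $X\step Y$ then adds $\theta B$, and also removes $C$ if the rule is a simplification. An equational step is not allowed if it is \emph{redundant}, meaning that every solution of $X$ can be changed on the local variables into a solution of $\theta B$. Fresh variables are always chosen apart from all states, derivations and sets $V$ under discussion. Note that equations are never removed.

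A state is \emph{final} if it has no step. A derivation is \emph{maximal} if it is infinite or ends in a final state. The \emph{descendants} of $X$ are the states $Y$ with $X\step^*Y$.

\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item If $X\equiv_V Y$, then each step from $X$ is mirrored by a step from $Y$ that uses the same rule on corresponding occurrences, and the results are related by $\equiv_V$.
\item (Monotonicity) If $X\step Y$ and $X\uplus Z$ is not failed, then the same step leads from $X\uplus Z$ to $Y\uplus Z$, unless it is an equational step that has become redundant. In that case $X\uplus Z$ and $Y\uplus Z$ are equivalent.
\item There is no infinite sequence of consecutive equational steps.
\end{enumerate}
\end{proposition}
\begin{proof}
Matching and redundancy depend only on the user part instantiated by the m.g.u., which gives (1). A match survives the addition of constraints, which gives (2). For (3), equational steps do not change the user part, and a rule that has fired on a tuple of occurrences remains redundant for that tuple.
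\end{proof}

By~(1) and~(2), a derivation can be \emph{replayed} in the presence of $Z$ until a failed state is met. Only redundant equational steps are lost in a replay.

A state $X$ is \emph{confluent} if, for every $V$, any two descendants of $X$ have descendants related by $\equiv_V$. The program is \emph{locally confluent} if this joining property holds for any two immediate successors of any state. It is \emph{ground confluent} if every ground state is confluent, and \emph{ground-terminating} if no ground state has an infinite derivation. We do not assume range restriction, so derivations from ground states may pass through non-ground states.

Logically, a simplification rule is an equivalence and a propagation rule is an implication, with local variables existentially quantified in the body. The program is \emph{consistent} if its rules have a model over a term algebra in which $=$ is identity.

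\section{Consistency without Range Restriction}\label{sec:cons}

Our first result removes range restriction from Theorem~1 of~\cite{dhs}.

\begin{theorem}[Consistency]\label{th:cons}
Every ground confluent program is consistent.
\end{theorem}

As in~\cite{dhs}, the model consists of constraints that can be rewritten to $\mathtt{True}$ in some context. To deal with local variables we allow their values to be guessed, in the spirit of CLP projection~\cite{hlh}.

Let $G$ and $G'$ be finite multisets of ground user constraints. Write $G\leadsto G'$ if $G'$ results from $G$ by applying a ground instance of a non-equational rule whose body equations are true, and discarding those equations. Define
\[
\mathcal G=\{G\mid G\leadsto^*\emptyset\},\qquad
\inst(X)=\{\sigma\,\usr(X)\mid \sigma\text{ is a ground solution of }X\}.
\]
States related by $\equiv_\emptyset$ have the same instances. Two further facts follow directly from the definition of a step.
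\begin{enumerate}
\item[(i)] If $X\step^*Y$ and $G'\in\inst(Y)$, then $G\leadsto^*G'$ for some $G\in\inst(X)$. To see this, apply one ground solution of $Y$ to the whole derivation.
\item[(ii)] If $G\leadsto G'$, then there are a step $G\step X$ and a multiset $Z$ of equations such that $X\uplus Z\equiv_\emptyset G'$. Here $Z$ binds the local variables to their guessed values.
\end{enumerate}
Theorem~\ref{th:cons} is a special case of the following lemma.

\begin{lemma}\label{lem:model}
If every member of $\mathcal G$ is confluent, then $P$ is consistent.
\end{lemma}
\begin{proof}
We first prove, by induction on $n$:
\begin{equation}\label{eq:claim}
\text{if } G\leadsto^n\emptyset \text{ and } G\step^*Y, \text{ then } \inst(Y)\cap\mathcal G\neq\emptyset .
\end{equation}
For $n=0$ we have $Y=\emptyset$. Otherwise let $G\leadsto G'\leadsto^{n-1}\emptyset$, and take $X$ and $Z$ from~(ii). Since $G$ is confluent, $X\step^*W$ and $Y\step^*W'$ for some $W\equiv_\emptyset W'$. By the induction hypothesis, every descendant of $X\uplus Z$ has an instance in $\mathcal G$, and so is not failed. Hence $X\step^*W$ can be replayed with $Z$, and $W\uplus Z$ has an instance in $\mathcal G$. This is also an instance of $W$, and therefore of $W'$. Fact~(i) now gives~\eqref{eq:claim}.

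Let $\mathcal H$ be the set of constraints that occur in members of $\mathcal G$. Since $\mathcal G$ is closed under $\uplus$, a finite multiset lies in $\mathcal H$ exactly when it is part of a member of $\mathcal G$. We check that $\mathcal H$ is a model of each rule, with head $H$ and body $B$.

Suppose $\sigma H$ lies in $\mathcal H$, say $\sigma H\uplus K\in\mathcal G$. If the rule is equational and redundant on $\sigma H$, then its body has a ground solution. Otherwise apply the rule to $\sigma H$. By~\eqref{eq:claim} the result has an instance in $\mathcal G$, and this supplies values for the local variables that make $B$ true in $\mathcal H$.

Conversely, suppose the rule is a simplification and the ground instance $\sigma B$ is true in $\mathcal H$. Then $\sigma\,\usr(B)\uplus K\in\mathcal G$ for some $K$, and $\sigma H\uplus K\leadsto\sigma\,\usr(B)\uplus K$. So $\sigma H$ lies in $\mathcal H$.
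\end{proof}

\section{Confluence for Goals with an Answer}\label{sec:main}

We divide the rules of $P$, and the steps that use them, into three kinds:
\begin{itemize}
\item[-] \emph{equational} rules, as defined above;
\item[-] \emph{isolated} rules: simplification rules with a single head constraint that unifies, after renaming apart, with no head constraint of any other simplification rule;
\item[-] \emph{contested} rules: all the others.
\end{itemize}
An isolated rule may overlap with propagation rules, and so may remove a constraint that they need. This is how an instance rule interacts with a functional dependency.

We say that $P$ is \emph{relatively ground-terminating} if no derivation from a ground state contains infinitely many contested steps. Ground-terminating programs have this property, and so do programs without contested rules.

\subsection{Universal Termination from a Single Answer}

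Call a state \emph{safe} if it has no infinite derivation and no failed descendant. Our main result needs its termination hypothesis for just one ground instance of the goal.

\begin{theorem}[Universal Termination]\label{th:main}
Let $P$ be locally confluent, and let $S\step^*T$ with $T$ final and not failed. Suppose that, for some ground solution $\sigma$ of $T$, no derivation from $\sigma S$ contains infinitely many contested steps. (This holds if $P$ is relatively ground-terminating.) Then $S$ is safe, and every maximal derivation from $S$ ends in a state $T'\equiv_{\vars(S)}T$.
\end{theorem}

The proof in~\cite{dhs} applies Newman's Lemma to a ground instance of $S$. That argument is not available here, because termination of the instance is part of what must be proved. Instead we count certain isolated steps along a terminating derivation, and show that an unsafe goal would allow this count to be lowered forever. We need four lemmas, throughout which $P$ is locally confluent.

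\begin{lemma}\label{lem:safe}
\begin{enumerate}
\item A safe state is confluent. In particular, for every $V$ its final descendants are related by $\equiv_V$.
\item If $Z$ consists of equations and $X\uplus Z$ is safe, then $X$ is safe.
\item A safe state has no step by a non-equational propagation rule. Such a step does not lead to a safe state either.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~(1) is Newman's Lemma applied to the descendants of the state.

For~(2), no descendant of $X\uplus Z$ is failed, so every derivation from $X$ can be replayed in full with $Z$. It therefore contains no failed state. An infinite one would have infinitely many non-equational steps, by Proposition~\ref{prop:basic}(3), and its replay would be infinite.

For~(3), such a step is never redundant and keeps its match. It can be repeated forever unless it fails.
\end{proof}

\begin{lemma}\label{lem:comm}
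Let $s$ be an isolated step and $s'$ a simplification step from the same state. Either they apply the same rule to the same occurrence, or they match disjoint occurrences. In the second case they can be performed in either order with the same result, provided that neither step alone gives a failed state.
\end{lemma}
\begin{proof}
An occurrence matched by both steps is, under the m.g.u., an instance of a head constraint of each rule. Since $s$ is isolated, the rules then coincide. Disjoint steps commute by monotonicity.
\end{proof}

The next lemma says that an equational step which preserves the answer also preserves the derivation of that answer.

\begin{lemma}\label{lem:absorb}
Let $\vars(X)\subseteq V$, and let $\Delta$ be a derivation from $X$ to a non-failed final state $T$. Let $X\step X\uplus E$ be an equational step such that $X\uplus E\step^*T'\equiv_V T$. Then $\Delta$ can be replayed in full from $X\uplus E$, and the replay ends in a state $\equiv_V T$.
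\end{lemma}
\begin{proof}
Every solution of $T$ agrees on $V$ with a solution of $T'$, and the latter solves $E$. The variables of $E$ outside $V$ are fresh for $\Delta$. So every solution of $T$ can be changed on these variables into a solution of $T\uplus E$. Hence $T\uplus E\equiv_V T$. In particular $T\uplus E$ is not failed, and so the replay meets no failed state.
\end{proof}

A \emph{marking} of a state selects some of its occurrences of user constraints. An isolated step on a marked occurrence has \emph{weight} $1$, and the occurrences it creates are marked. Every other step has weight $0$ and creates unmarked occurrences. Surviving occurrences keep their status. The weight of a derivation is the sum of the weights of its steps.

\begin{lemma}\label{lem:weight}
If $X$ is safe then, for each marking of $X$, all maximal derivations from $X$ have the same weight $w(X)$.
\end{lemma}
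\begin{proof}
We use well-founded induction on $\step$, for all markings at once. Let $s_1,s_2$ be steps from $X$ to $Y_1,Y_2$, with weights $c_1,c_2$. We must show that $c_1+w(Y_1)=c_2+w(Y_2)$. Put $V=\vars(X)$. By Lemma~\ref{lem:safe}(3) and symmetry there are three cases.

\emph{The step $s_1$ is equational.} Take a maximal derivation $\Delta$ from $X$ that starts with $s_2$. By Lemmas~\ref{lem:safe}(1) and~\ref{lem:absorb}, it can be replayed from $Y_1$ to a final state. The replay has the same non-equational steps, so $w(Y_1)=c_2+w(Y_2)$. Also $c_1=0$.

\emph{The step $s_1$ is isolated and $s_2$ is a simplification.} By Lemma~\ref{lem:comm}, the steps either coincide or commute to a common marked state $W$. In the latter case both sides equal $c_1+c_2+w(W)$.

\emph{Both steps are contested simplifications.} Here $c_1=c_2=0$. Write $X=X^\circ\uplus K$, where $K$ consists of the user constraints matched by neither step. Each user constraint of $X^\circ$ matches a head constraint of a contested simplification rule, and continues to do so as equations are added. It can therefore never be matched by an isolated rule, and we may erase its mark without changing any weight. All remaining marks lie in $K$.

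The two steps apply to $X^\circ$ and give states $Y_i^\circ$ with $Y_i=Y_i^\circ\uplus K$. By local confluence, $Y_i^\circ\step^*W_i$ with $W_1\equiv_V W_2$. Since $X$ is safe, these derivations can be replayed in full with $K$. The replays do not touch $K$, so they have weight $0$ and create no marks. Thus $w(Y_i)=w(W_i\uplus K)$.

Finally, $\vars(K)\subseteq V$, so $W_1\uplus K\equiv_V W_2\uplus K$ under a correspondence that pairs each occurrence in $K$ with itself. This correspondence preserves marks. By Proposition~\ref{prop:basic}(1), the two states have the same weight.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $V_0=\vars(S)$. Call a derivation \emph{successful} if it ends in a state $\equiv_{V_0}T$. Call a descendant of $S$ \emph{bad} if it has a successful derivation but is not safe. By Lemma~\ref{lem:safe}(1), it suffices to show that $S$ is not bad. Suppose that it is.
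\begin{enumerate}
\item \emph{There is a bad state $X_0$ from which no derivation containing a contested step leads to a bad state.} Otherwise there is an infinite derivation from $S$ with infinitely many contested steps, each of whose states has a bad descendant. Let $Z=\{x=\sigma x\mid x\in V_0\}$. Every state $X$ of this derivation has a successful derivation, so $X\uplus Z$ is not failed. The infinite derivation can therefore be replayed from $S\uplus Z\equiv_\emptyset\sigma S$. This contradicts the hypothesis on $\sigma$.

\item Consider the successful derivations from bad descendants of $X_0$, each weighed with \emph{all} user constraints of its initial state marked. Let $n$ be their least weight. Let $\mathcal B$ be the set of bad descendants of $X_0$ that have a successful derivation of weight $n$. By Proposition~\ref{prop:basic}(3), we can choose $X\in\mathcal B$ with no equational step into $\mathcal B$. Let $\Delta$ be a successful derivation of weight $n$ from $X$, ending in $T_\Delta$. It is non-empty because $X$ is not safe. Let its first step be $s:X\step Y$.

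\item \emph{The state $Y$ is safe.} Otherwise $Y$ is bad. Then $s$ is not contested, by step~1. It is not equational, since then $Y\in\mathcal B$. It is not isolated, since then $Y$ is fully marked and the rest of $\Delta$ has weight $n-1$. No possibility remains.

\item \emph{The step $s$ is a simplification.} If it were equational, $X$ would be safe by Lemma~\ref{lem:safe}(2). Other propagation steps are excluded by Lemma~\ref{lem:safe}(3).

\item Since $X$ is neither safe nor failed, it has a step $s':X\step X'$ with $X'$ not safe. Put $V=V_0\cup\vars(X)$. By local confluence, $X'$ and $Y$ have descendants related by $\equiv_V$. As $Y$ is safe, Lemma~\ref{lem:safe}(1) shows that $X'$ has a descendant $\equiv_V T_\Delta$. Hence $X'$ is bad, and by step~1 the step $s'$ is not contested.

\item If $s'$ is equational, Lemma~\ref{lem:absorb} replays $\Delta$ from $X'$. The replay is successful and has weight $n$. Then $X'\in\mathcal B$, contrary to the choice of $X$.

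\item So $s'$ is isolated. It differs from $s$, because $Y$ is safe and $X'$ is not. Neither $Y$ nor $X'$ is failed. By Lemma~\ref{lem:comm}, applying $s'$ to $Y$ and $s$ to $X'$ gives the same marked state $W$. Let $c$ be the weight of $s$. Lemma~\ref{lem:weight}, applied to the safe state $Y$, gives
\[
n=c+w(Y)=c+1+w(W).
\]
Every maximal derivation from $W$ is successful, since $W$ is a descendant of $Y$. The state $X'$ is fully marked, so $X'\step W$ followed by such a derivation is a successful derivation of weight $c+w(W)=n-1$ from a bad descendant of $X_0$. This contradicts the choice of $n$.\qedhere
\end{enumerate}
\end{proof}

Three small programs mark the limits of the theorem. In each, the goal shown has both a final descendant and an infinite derivation.
\[
\begin{array}{llll}
\text{(a)} & \mathtt P\simp\mathtt{False}, \quad \mathtt L\simp\mathtt L && \text{goal } \mathtt P,\ \mathtt L\\
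\text{(b)} & \mathtt P~x\simp\mathtt{True}, \quad \mathtt P~x\prop x=\mathtt A, \quad \mathtt L~\mathtt A\simp\mathtt L~\mathtt A && \text{goal } \mathtt P~x,\ \mathtt L~x\\
\text{(c)} & \mathtt K\simp\mathtt{True}, \quad \mathtt K\simp\mathtt L, \quad \mathtt L\simp\mathtt K && \text{goal } \mathtt K
\end{array}
\]
Program~(a) shows that $T$ must not be failed, as was already noted in~\cite{dhs}. Program~(b) shows that local confluence is needed even when no rule is contested. Program~(c) is locally confluent, and its two contested rules terminate on their own. So it is not enough to require termination of the contested rules in isolation.

\subsection{Uniqueness of Answers and Consistency}

\begin{corollary}\label{cor:unique}
Let $P$ be locally confluent and relatively ground-terminating. Then:
\begin{enumerate}
\item the states with a non-failed final descendant are exactly the safe states, and they are confluent;
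\item any two final descendants of a state $S$ are related by $\equiv_{\vars(S)}$;
\item $P$ is consistent.
\end{enumerate}
\end{corollary}
\begin{proof}
Part~(1) follows from Theorem~\ref{th:main} and Lemma~\ref{lem:safe}(1). For~(2), either both final states are failed or Theorem~\ref{th:main} applies.

For~(3), we show by induction on the length of $G\leadsto^*\emptyset$ that every $G\in\mathcal G$ is safe. The empty state is safe. Let $G\leadsto G'$ with $G'$ safe, and take $X$ and $Z$ from fact~(ii). By Lemma~\ref{lem:safe}(2), $X$ is safe. So $G$ has a non-failed final descendant, and is safe by~(1). Lemma~\ref{lem:model} now applies.
\end{proof}

Without contested rules, the number of simplifications is determined as well.

\begin{corollary}\label{cor:count}
Let $P$ be locally confluent, and let each of its rules be equational or isolated. If some derivation from $S$ reaches a non-failed final state using $n$ simplification steps, then every maximal derivation from $S$ is finite, uses exactly $n$ simplification steps, and ends in an equivalent state.
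\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main}, and then Lemma~\ref{lem:weight} with all user constraints marked.
\end{proof}

\section{Implications for Type Classes}\label{sec:classes}

\subsection{Declarations and their Rules}

We use the translation of~\cite{jfp,dhs}. A class declaration for $C~a_1\ldots a_n$ lists superclass constraints over $a_1,\ldots,a_n$, and functional dependencies $I\to O$, where $I$ and $O$ are disjoint sets of argument positions. A dependency is \emph{full} if $I\cup O=\{1,\ldots,n\}$. For a constraint $u$, let $u_I$ be its tuple of arguments at the positions $I$, and let $\super(u)$ be its instantiated direct superclass constraints. An instance declaration has the form $D\Rightarrow h$, with context $D$ and head $h$. The rules are
\begin{align*}
u&\prop\super(u) \tag{\textsc{Class}}\\
u,\ v&\prop u_O=v_O && \text{where } u_I=v_I \tag{\textsc{FD}}\\
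h&\simp D \tag{\textsc{Instance}}\\
u&\prop u_O=h_O && \text{where } u_I=h_I \tag{\textsc{Improvement}}
\end{align*}
Here $u$ and $v$ are constraints of the class concerned. Their arguments are distinct new variables, except as stated on the right. There is one \textsc{FD} rule per dependency, and one \textsc{Improvement} rule per instance and dependency.

A \textsc{Class} rule is generated only for a class that has superclasses. Under the semantics of Section~\ref{sec:chr} it could fire forever on one constraint. In this section we therefore let it fire at most once on each occurrence, as with the usual propagation history~\cite{abd97}. Programs without superclasses are unaffected.

\subsection{Conditions on Declarations}

Let $D^\uparrow$ be the closure of $D$ under $\super$. For a set $W$ of variables, let $\cl_D(W)$ be the least superset $W'$ of $W$ with the following property: for each $u\in D^\uparrow$ and each dependency $I\to O$ of its class, $\vars(u_I)\subseteq W'$ implies $\vars(u_O)\subseteq W'$. A set of constraints is \emph{closed under} an instance $D\Rightarrow h$ if it contains $\theta h$ whenever it includes $\theta D$. Distinct instances are always renamed apart.

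The first three conditions are those of~\cite{jfp}.
\begin{itemize}
\item (\emph{Non-Overlap}) The heads of distinct instances do not unify.
\item (\emph{Consistency Condition}) For heads $h,h'$ of distinct instances of a class with dependency $I\to O$, every unifier of $h_I$ and $h'_I$ unifies $h_O$ and $h'_O$.
\item (\emph{Relaxed Coverage}) For each instance $D\Rightarrow h$ and each dependency $I\to O$ of its class, either $\vars(h_O)\subseteq\vars(h_I)$, in which case we call the dependency \emph{covered}, or the dependency is full and $\vars(h_O)\subseteq\cl_D(\vars(h_I))$.
\end{itemize}
The next two are required only if some class has a superclass.
\begin{itemize}
\item (\emph{Determinacy}) Each instance $D\Rightarrow h$ satisfies $\vars(D)\subseteq\cl_D(\vars(h))$.
\item (\emph{Superclass Condition}) The instances can be listed so that, for each instance $D\Rightarrow h$, the constraints $\super(h)$ lie in the least set that includes $D^\uparrow$ and is closed under the earlier instances.
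\end{itemize}
The last condition is Haskell's requirement that an instance establish its superclasses, with circular justifications excluded. For example, \texttt{Ord a => Ord [a]} satisfies it when listed after \texttt{Eq a => Eq [a]}. The conditions put no bound on the size of a context relative to its head, and they allow recursive instances that diverge. The example of the introduction satisfies all five.

\begin{theorem}[Type Classes]\label{th:classes}
Let $P$ be the translation of declarations that satisfy Non-Overlap, the Consistency Condition and Relaxed Coverage. If there are superclasses, assume also Determinacy and the Superclass Condition. Then $P$ is consistent. Moreover, if $S\step^*T$ with $T$ final and not failed, then:
\begin{enumerate}
\item $S$ is safe;
\item every final descendant of $S$ is equivalent to $T$ over $\vars(S)$, once the m.g.u.s are applied and duplicate user constraints are removed.
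\end{enumerate}
Without superclasses, duplicates need not be removed, and all maximal derivations from $S$ have the same number of \textsc{Instance} steps.
\end{theorem}

Thus a bounded run that returns a non-failed answer certifies, for that goal, that every other order of rule application terminates with the same answer in the sense of~(2). We prove the two cases of the theorem in turn.

\subsection{Declarations without Superclasses}

By Non-Overlap every \textsc{Instance} rule is isolated, and the other rules are equational. This case of Theorem~\ref{th:classes} therefore follows from Corollaries~\ref{cor:unique} and~\ref{cor:count} and the next lemma. The lemma is essentially from~\cite{jfp}; we give a proof for the present semantics.

\begin{lemma}
Without superclasses, Non-Overlap, the Consistency Condition and Relaxed Coverage imply local confluence.
\end{lemma}
\begin{proof}
Two equational steps are joined by monotonicity, and two \textsc{Instance} steps by Lemma~\ref{lem:comm}. Consider an equational step $X\step X\uplus E$ and a step $X\step Y$ that applies the instance $D\Rightarrow h$ to an occurrence $u$. It suffices to find a descendant $W$ of $Y$ that is failed or in which $E$ is redundant. Indeed, replaying $X\step Y\step^*W$ with $E$ then leads from $X\uplus E$ to a state equivalent to $W$. Below we skip redundant steps, and stop if a failed state is reached.

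If the equational step does not match $u$, perform it in $Y$. An \textsc{Improvement} step on $u$ cannot occur: it is redundant if it comes from $D\Rightarrow h$, and also, by the Consistency Condition, if it comes from another instance.

There remains an \textsc{FD} step for $I\to O$ on $u$ and some $v$. In $Y$, apply the \textsc{Improvement} rule for $h$ and $I\to O$ to $v$. If the dependency is covered, this entails $u_O=v_O$. Otherwise it is full, so $v$ now matches $h$, and we apply the instance to $v$. The state then contains two copies of $D$ that agree on $\vars(h_I)$. Apply \textsc{FD} rules to corresponding members of the two copies, following the construction of $\cl_D(\vars(h_I))$. This makes the copies agree on $\vars(h_O)$, which entails $u_O=v_O$.
\end{proof}

As observed in~\cite{jfp}, fullness cannot simply be omitted. Let the classes \texttt{G a b c} and \texttt{H a b} both have the dependency \texttt{a -> b}, and take the instance \texttt{H a b => G [a] [b] Bool}. The goal $(\mathtt G~[a]~[b]~\mathtt{Bool},\ \mathtt G~[a]~[d]~c)$ has one answer that entails $b=d$ and another that does not.

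\subsection{Declarations with Superclasses}

Superclasses destroy local confluence over multisets, since different derivations create different numbers of copies of a constraint. We argue instead by building a model from the given answer, and mapping every other derivation into that model.

Assume all five conditions. Fix a derivation $\Delta$ from $S$ to a non-failed final state $T$ with m.g.u.\ $\mu$, and let $R$ be the \emph{set} $\mu\,\usr(T)$. No member of $R$ is an instance of an instance head. Define increasing sets of (possibly non-ground) user constraints by $M_0=\emptyset$ and
\[
M_{k+1}=\bigl\{u \bigm| \super(u)\subseteq M_k, \text{ and either } u\in R
\text{ or } u=\theta h,\ \theta D\subseteq M_k \text{ for some } D\Rightarrow h \text{ and } \theta\bigr\}.
\]
Let $M=\bigcup_k M_k$. The \emph{rank} of $u\in M$ is the least $k$ with $u\in M_k$. If $u\in M$, then the members of $\super(u)$ are in $M$ and have smaller rank.

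\begin{lemma}\label{lem:M}
\begin{enumerate}
\item $M$ is the least set that includes $R$ and is closed under all instances. It contains $\mu u$ for every user constraint $u$ that occurs in $\Delta$.
\item If $D\Rightarrow h$ is an instance and $\theta h\in M$, then $\theta$ can be changed outside $\vars(h)$ so that $\theta D$ consists of members of $M$ of smaller rank than $\theta h$.
\item $M$ satisfies the \textsc{FD} and \textsc{Improvement} rules.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We prove closure by induction along the list of instances. Let $\theta D\subseteq M$. The set $\{u\mid\theta u\in M\}$ includes $D^\uparrow$, and is closed under the earlier instances by the induction hypothesis. By the Superclass Condition it includes $\super(h)$. So the finite sets $\super(\theta h)$ and $\theta D$ lie in some $M_k$, and $\theta h\in M$.

Next consider the occurrences $u$ in $\Delta$, from the latest created to the earliest. If $u$ is removed by an \textsc{Instance} step, the context of that step is created later, and $\mu u\in M$ by closure. Otherwise $\mu u\in R$. Since $T$ is final, the superclass constraints of $u$ were then created later, and again $\mu u\in M$. In particular $R\subseteq M$. Minimality is clear from the definition of $M_k$.

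(2) We have $\theta h\notin R$, so $\theta h$ entered $M$ through an instance. By Non-Overlap, that instance is $D\Rightarrow h$.

(3) Fix a dependency $I\to O$. For the \textsc{Improvement} rule of $D\Rightarrow h$, let $v\in M$ with $v_I=\theta h_I$. We need a substitution $\theta'$ that agrees with $\theta$ on $\vars(h_I)$ and satisfies $v_O=\theta'h_O$. If $v\in R$, it exists because $T$ is final. If $v$ entered $M$ through $D\Rightarrow h$, take the substitution used there. If $v$ entered through another instance, the Consistency Condition allows $\theta'=\theta$.

For the \textsc{FD} rule, let $u,v\in M$ with $u_I=v_I$. We show $u_O=v_O$ by induction on the larger of the two ranks.
\begin{itemize}
\item[-] If both are in $R$, this holds because $T$ is final.
\item[-] Suppose $u=\theta h$ entered through an instance and $v\in R$. Take $\theta'$ as above. If the dependency were full, we would have $v=\theta'h$, which is impossible in $R$. So it is covered, and $v_O=\theta'h_O=\theta h_O=u_O$.
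\item[-] If they entered through distinct instances, use the Consistency Condition.
\item[-] Suppose they entered through the same instance $D\Rightarrow h$, with substitutions $\theta$ and $\theta'$. These agree on $\vars(h_I)$. The members of $\theta D^\uparrow$ and $\theta'D^\uparrow$ lie in $M$, with ranks smaller than those of $u$ and $v$ respectively. By the induction hypothesis, $\theta$ and $\theta'$ agree on $\cl_D(\vars(h_I))$, which includes $\vars(h_O)$.\qedhere
\end{itemize}
\end{proof}

The \emph{children} of an occurrence are the occurrences created by \textsc{Class} and \textsc{Instance} steps on it.

\begin{lemma}\label{lem:hom}
For every finite derivation $\Delta'$ from $S$, there is a substitution $\eta$ that agrees with $\mu$ on $\vars(S)$, solves all equations of $\Delta'$, and maps all user constraints occurring in $\Delta'$ into $M$. The image of each child has smaller rank than the image of its parent.
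\end{lemma}
\begin{proof}
For the empty derivation take $\eta=\mu$, using Lemma~\ref{lem:M}(1). At each further step, redefine $\eta$ on the fresh variables only. For an \textsc{Instance} step use Lemma~\ref{lem:M}(2), and for an equational step use Lemma~\ref{lem:M}(3). A \textsc{Class} step needs no change.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:classes} with superclasses]
By Lemma~\ref{lem:M}, $M$ is a model of all the rules over the algebra of terms with variables. Taking $S=T=\emptyset$ shows that $P$ is consistent.

By Lemma~\ref{lem:hom}, no derivation from $S$ fails. The occurrences in any finite derivation form a forest whose depth is bounded by the largest rank in $\mu\,\usr(S)$. Its branching is bounded in terms of $P$, since each occurrence undergoes at most one \textsc{Class} step and one \textsc{Instance} step. This bounds the number of non-equational steps. With Proposition~\ref{prop:basic}(3), it follows that $S$ is safe.

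Now let $\Delta'$ lead from $S$ to another final state $T'$, which is not failed, and define $\mu'$, $R'$ and $M'$ from it. Lemma~\ref{lem:hom} gives $\eta$ mapping $\Delta'$ into $M$, and symmetrically $\eta'$ mapping $\Delta$ into $M'$. Since $\eta$ solves $T'$, we have $\eta\mu'=\eta$, and so $\eta R'\subseteq M$. The preimage of $M$ under $\eta$ is closed under all instances, so $\eta M'\subseteq M$ by Lemma~\ref{lem:M}(1). Likewise $\eta'\mu=\eta'$ and $\eta'M\subseteq M'$. Hence $\varphi=\eta\eta'$ maps $M$ into itself, and for $x\in\vars(S)$,
\[
\varphi\mu x=\eta\eta'x=\eta\mu'x=\eta x=\mu x .
\]

We claim that $\varphi$ fixes $\mu u$ for every occurrence $u$ in $\Delta$. We argue in order of creation. The claim holds for the occurrences in $S$, and a \textsc{Class} step preserves it because it introduces no variables. For an \textsc{Instance} step on $u$, write $\mu u=\tau h$, where $\tau D$ is the image under $\mu$ of the constraints created. Then $\tau$ and $\varphi\tau$ agree on $\vars(h)$, and both map $D^\uparrow$ into $M$. Since $M$ satisfies the \textsc{FD} rules, they agree on $\cl_D(\vars(h))$. By Determinacy, $\varphi\tau D=\tau D$. This proves the claim.

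So $\eta\eta'$ fixes every variable of $R$ and of the terms $\mu x$ with $x\in\vars(S)$. It follows that $\eta'$ maps these variables injectively to variables. For $r\in R$, the constraint $\eta'r\in M'$ is not an instance of any instance head, since otherwise $r=\eta\eta'r$ would be one too. Thus $\eta'R\subseteq R'$. By symmetry, $\eta R'\subseteq R$ and $\eta'\eta$ fixes each member of $R'$. Therefore $\eta'R=R'$. Since also $\eta'\mu x=\mu'x$ for $x\in\vars(S)$, the substitution $\eta'$ provides the required renaming.
\end{proof}

The ordering in the Superclass Condition cannot be dropped. Take \texttt{class D a => C a} with the instances \texttt{C Int} and \texttt{C Int => D Int}. The superclass \texttt{D Int} follows from the instances, but only by using \texttt{C Int} itself. The goal \texttt{C Int} rewrites to $\mathtt{True}$. It also diverges, by alternating the \textsc{Class} rule with the second instance.

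\section{Conclusion and Related Work}\label{sec:conc}

The closest work is that of Duck, Haemmerl\'e and Sulzmann~\cite{dhs}. The statement that one non-failed answer forces universal termination is theirs, as is the idea of passing to a ground instance of the goal. Theorem~\ref{th:main} removes their range restriction and confines their termination hypothesis to contested steps. For type classes, Sulzmann et al.~\cite{jfp} obtain confluence under weak coverage by assuming termination. Theorem~\ref{th:classes} makes no such assumption. Later work on confluence of CHR under invariants and modulo equivalence~\cite{ck,gf} generalizes the critical pair test, but still relies on termination of the states considered.

Relative termination was used in a confluence criterion by Hirokawa and Middeldorp~\cite{hm}. They show that a locally confluent left-linear term rewrite system is confluent if its critical pair steps terminate relative to the whole system. Our hypothesis is of the same kind, but it exempts the overlaps between isolated and equational rules. These overlaps are not trivial, and the rules involved fire infinitely often in the example of the introduction. Haemmerl\'e~\cite{diagram} proves confluence of non-terminating CHR programs by requiring critical peaks to close in decreasing diagrams. We put no condition on how peaks close, and we also obtain termination, but only for goals with a non-failed answer. That one terminating reduction forces all reductions to terminate is classical for non-erasing orthogonal systems~\cite{terese}. Equality of reduction lengths is studied by van Oostrom~\cite{descent} as random descent.

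Consistency of confluent CHR programs is due to Abdennadher et al.~\cite{afm} and, in general, to Haemmerl\'e et al.~\cite{hlh}. Lemma~\ref{lem:model} builds on the models of~\cite{dhs,hlh}. The soundness of relaxed coverage is also defended in~\cite{jd,open}, and a condition similar to Determinacy appears in~\cite{ks}. Comparing two derivations through homomorphisms in both directions is a familiar technique for the database chase~\cite{fagin}.

Two questions remain open. We have not shown that goals without a non-failed answer are confluent. Also, Theorem~\ref{th:classes} concerns the CHR specification of type classes, and does not cover overlapping instances or type functions.

\end{document}
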